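\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for semi-supervised linear extremile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear extremile regression describes how covariates affect the tails of a response. Jiang, Yu and Wang showed that a semi-supervised estimator of its coefficients is consistent and asymptotically normal, even when the linear model is misspecified. This paper gives a short, self-contained proof of their theorem. We expand the weighted score at a fixed point and then apply the subgradient inequality at one point of a finite grid. This yields existence, consistency, the $\sqrt n$ rate and the limit law together. The argument uses no uniform convergence, neither a uniform law of large numbers nor the convexity lemma. It also covers scores that are not differentiable and auxiliary variables that are not bounded.
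\end{abstract}

\begin{keyword}
extremile regression \sep semi-supervised learning \sep calibration weights \sep subgradient inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}

An insurer setting a reserve, or an engineer sizing a flood barrier, needs to know how the tail of a response moves with covariates. Regression quantiles \citep{KB} and expectiles \citep{NP} are the classical tools for this. Extremiles \citep{D19,D22} are a more recent one. They average the quantile function against a power weight, and at suitable levels they equal the expected maximum or minimum of several independent responses.

\citet{J25} proposed a linear extremile model, fitted by the integrated check loss of \citet{FB}. To exploit observations whose response is unrecorded, they reweighted this loss by the projection method of \citet{SLZ}. Their main result, Theorem 3.1, states that the resulting estimator is consistent and asymptotically normal under misspecification. The work has since appeared as \citet{J26}. All references here to its statements and proofs are to the 2025 preprint.

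The original proof first normalizes the auxiliary variables by an affine invariance argument. It obtains consistency from a uniform law of large numbers, then applies Taylor's theorem and controls the Hessian at a random intermediate point. Finally it splits the score into several terms, and refers to \citet{SLZ} for the remainder.

For convex criteria a shorter route is known \citep{Hab,Pol,Nie,HP}; see \citet{Bru} for a recent treatment. One expands the criterion to second order, makes the expansion uniform on compact sets by the convexity lemma, and compares minimizers by a second lemma. For monotone scores, the corresponding passage from pointwise to uniform approximation is found in \citet{Bro} and \citet{Rit}. Our observation is that this passage can be omitted. A candidate far from the predicted minimizer is ruled out by a single supporting hyperplane, and finitely many nonrandom points supply all the hyperplanes needed.

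The ingredients have earlier sources. The weights are linear calibration weights in the sense of \citet{DS}. Step 1 of the proof starts from an identity of \citet{SLZ}, and the resulting form of the score, a supervised score plus a regression correction, also appears in \citet{Zh}. Locating a solution through inequalities at other points is the idea of \citet{Min}. Reducing a random evaluation point to finitely many fixed ones is the discretization device of \citet{LC}. No result of these papers is assumed below.

This paper makes two contributions.

(i) We prove the full theorem in three short steps, using only the law of large numbers, the central limit theorem and elementary integration. A single inequality, (A.5), replaces the separate consistency argument and the Hessian analysis of the original proof. It also replaces both lemmas of the convexity method.

(ii) The proof needs less than the original. Only the \emph{mean} of the score must be differentiable, and only at the target. The auxiliary variables need only two moments. The first relaxation matters, since the original smoothness condition can fail even for a polynomial basis and a normal response.

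Section 2 recalls the model and its loss. Section 3 defines the estimator and states the theorems. Section 4 illustrates the weaker conditions, and Section 5 concludes. The proofs are in the Appendix.

\section{The linear extremile model and its loss function}

\subsection{The model}

Let $Y$ be a real response and $X\in\R^p$ a covariate vector, with conditional distribution function $F(\cdot|X)$. The conditional extremile of order $\tau\in(0,1)$ is
\[
\xi_\tau(X)=\int_0^1F^{-1}(t|X)J_\tau(t)\,dt .
\]
Here $J_\tau(t)=rt^{r-1}$ with $r=\log(1/2)/\log\tau$ for $\tau\ge1/2$, and $J_\tau(t)=J_{1-\tau}(1-t)$ for $\tau<1/2$. The working model is $F^{-1}(t|X)=X^\top\alpha b(t)$, where $b(t)\in\R^q$ is a known basis and $\alpha$ is a $p\times q$ matrix. Stack the columns of $\alpha$ into $\theta=\mathrm{Vec}(\alpha)\in\R^{pq}$, and put $x_t=b(t)\otimes X$, so that $X^\top\alpha b(t)=x_t^\top\theta$. The model then gives $\xi_\tau(X)=X^\top\beta_\tau$, where
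\begin{equation}
\beta_\tau=\tilde b(\tau)^\top\theta,\qquad
\tilde b(\tau)=\Big\{\int_0^1b(t)J_\tau(t)\,dt\Big\}\otimes I_p .
\end{equation}

\subsection{The loss and its score}

Let $c_t(r)=r\{t-I(r<0)\}$ be the check function. The loss and the score of one observation are
\[
L(\theta)=\int_0^1c_t(Y-x_t^\top\theta)\,dt,\qquad
S(\theta)=\int_0^1x_t\{I(Y<x_t^\top\theta)-t\}\,dt .
\]
The loss takes values in $[0,\infty]$, and is lower semicontinuous by Fatou's lemma. Since $c_t(r')=\max\{tr',(t-1)r'\}$, we have $c_t(r')\ge c_t(r)+\{t-I(r<0)\}(r'-r)$. Integration gives the subgradient inequality
\begin{equation}
L(\theta')\ge L(\theta)+S(\theta)^\top(\theta'-\theta)\qquad\text{for all }\theta'\in\R^{pq},
\end{equation}
whenever the integrals defining $L(\theta)$ and $S(\theta)$ converge. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm.

\section{Semi-supervised estimation}

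\subsection{The data and the target parameter}

The labeled sample consists of independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$, with losses $L_i$ and scores $S_i$. The unlabeled sample consists of further independent copies $X_{n+1},\dots,X_{n+N}$ of $X$, independent of the labeled sample. All limits are taken as
\[
n,N\to\infty,\qquad n/N\to\rho\in[0,\infty),
\]
so that $\lambda_n=N/(n+N)$ tends to $\lambda=1/(1+\rho)$. The working model need not be correct. The target $\theta^*=\mathrm{Vec}(\alpha^*)$ is a minimizer of $EL(\theta)$.

\subsection{The weighted estimator}

Let $Z\in\R^d$ be a function of $X$ whose first coordinate is $1$. Write $\bar Z_n$ and $\bar Z_N$ for its labeled and unlabeled sample means, and put $\Sigma_Z=E(ZZ^\top)$ and $\hat\Sigma_Z=n^{-1}\sum_{i\le n}Z_iZ_i^\top$. The estimator $\tilde\theta=\mathrm{Vec}(\tilde\alpha)$ minimizes
\begin{equation}
\sum_{i=1}^n\omega_iL_i(\theta),\qquad
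\omega_i=1+\frac Nn\,\bar Z_N^\top\hat\Sigma_Z^{-1}Z_i .
\end{equation}
The minimum may be taken over $\R^{pq}$ or over the set $\Theta$ introduced below. Any measurable choice of minimizer is allowed. When (3.1) is undefined or has no minimizer, $\tilde\theta$ is arbitrary.

\subsection{Large sample properties}

The hypotheses of \citet{J25}, under their original labels, are as follows.

\medskip
{\bf C2}: On $\Theta$, the score $S=\nabla L$ is continuously differentiable, and $\sup_\Theta L^2$, $\sup_\Theta|S|^2$ and $\sup_\Theta\|\nabla S\|$ have finite expectations.

{\bf C4}: The set $\Theta$ is compact and contains $\theta^*$ in its interior. The matrix $H=E\{\nabla S(\theta^*)\}$ is nonsingular.

{\bf C5}: $Z$ is almost surely bounded and $\Sigma_Z$ is nonsingular.
\medskip

The proof uses only the following consequences of these conditions.

\medskip
{\bf R1}: For each $\theta$ in a neighborhood $\Theta$ of $\theta^*$, the integrals $L(\theta)$ and $S(\theta)$ converge almost surely. Moreover $E|S(\theta^*)|^2<\infty$, $ES(\theta^*)=0$, and as $h\to0$,
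\[
E|S(\theta^*+h)-S(\theta^*)|^2\to0,\qquad ES(\theta^*+h)=Hh+o(|h|),
\]
for a nonsingular symmetric matrix $H$.

{\bf R2}: $E|Z|^2<\infty$ and $\Sigma_Z$ is nonsingular.
\medskip

Define
\[
A=\Sigma_Z^{-1}E\{ZS(\theta^*)^\top\},\qquad V=\lambda A^\top Z,\qquad W=S(\theta^*)-V,
\]
and $\Sigma_\rho=E(WW^\top)+\rho E(VV^\top)$.

\begin{remark}
\citet{J25} write $S$ both for the score of one observation and for its sample average. The former is the one that enters the covariance. They also write $N/(n+N)$ in $V$ and $W$, where we use its limit $\lambda$, and they denote $H$ by $\tilde H$. With this reading, the next two theorems contain their Theorems 3.1 and 3.2.
\end{remark}

\begin{theorem}
Assume {\bf C2}, {\bf C4} and {\bf C5}, or only {\bf R1} and {\bf R2}. Then (3.1) has a minimizer with probability tending to one, and
\begin{equation}
\sqrt n(\tilde\theta-\theta^*)=-H^{-1}\zeta_n+o_p(1),\qquad
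\zeta_n=\frac1{\sqrt n}\sum_{i=1}^nW_i+\frac{\sqrt n}{N}\sum_{i=n+1}^{n+N}V_i .
\end{equation}
In particular, $\tilde\theta\xrightarrow{p}\theta^*$ and
\[
\sqrt n(\tilde\theta-\theta^*)\xrightarrow{L}\mathrm N(0,H^{-1}\Sigma_\rho H^{-1}).
\]
\end{theorem}

\begin{theorem}
Assume in addition that $\tilde b(\tau)$ is finite. Then $\tilde\beta_\tau=\tilde b(\tau)^\top\tilde\theta$ and $\beta_\tau^*=\tilde b(\tau)^\top\theta^*$ satisfy
\[
\sqrt n(\tilde\beta_\tau-\beta^*_\tau)\xrightarrow{L}
\mathrm N\big(0,\tilde b(\tau)^\top H^{-1}\Sigma_\rho H^{-1}\tilde b(\tau)\big).
\]
\end{theorem}

\subsection{Comparison with supervised estimation}

Let $\Sigma=E\{S(\theta^*)S(\theta^*)^\top\}$. The choice $Z=1$ makes the weights equal and gives $A=0$. Theorem 3.1 therefore includes the supervised estimator, whose asymptotic covariance is $H^{-1}\Sigma H^{-1}$. For general $Z$,
\[
\Sigma_\rho=\Sigma-\{2\lambda-(1+\rho)\lambda^2\}A^\top\Sigma_ZA=\Sigma-\lambda A^\top\Sigma_ZA .
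\]
This recovers the conclusion of \citet{J25} that the unlabeled sample never increases the asymptotic covariance.

\section{An example with a nonsmooth score}

Condition {\bf R1} can be checked from the conditional density of the response.

\begin{proposition}
Let $E|Y|$, $E|X|^2$ and $\int_0^1|b(t)|^2dt$ be finite, and let $\theta^*$ minimize $EL(\theta)$ over $\R^{pq}$. Suppose that $Y$ given $X$ has a density $f(y|X)$ that is continuous in $y$ and bounded by a constant. Then {\bf R1} holds with
\[
H=E\int_0^1f(x_t^\top\theta^*|X)\,x_tx_t^\top\,dt,
\]
provided this matrix is nonsingular.
\end{proposition}

For example, take $X=1$, $b(t)=(1,t)^\top$ and $Y\sim\mathrm N(0,1)$. The risk $EL$ is continuous. It is also coercive, because $c_t(r)\ge\min(t,1-t)|r|$, so $\theta^*$ exists. The density is positive, so $H$ is positive definite and {\bf R1} holds. However, the first coordinate of the score is
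\[
\int_0^1I(Y<\theta_1+\theta_2t)\,dt-\tfrac12 .
\]
As a function of $\theta_1$, it has a corner at $\theta_1=Y$ if $\theta_2\ne0$, and a jump there if $\theta_2=0$. Since $Y$ falls in every neighborhood of $\theta_1^*$ with positive probability, {\bf C2} fails for every $\Theta$ allowed by {\bf C4}.

\section{Conclusion}

The limit theory of semi-supervised linear extremile regression rests on three facts. The weights are positive with high probability, the weighted score is asymptotically linear at each fixed point, and one supporting hyperplane excludes any candidate far from the zero of that linear function. The form of the loss enters only through (2.2) and lower semicontinuity. The same proof therefore applies to other convex losses whose scores satisfy {\bf R1}. The dimensions $p$, $q$ and $d$ are fixed throughout, as in the original theorem, and growing dimensions would require a different argument.

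\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs}

\noindent{\bf Proof of Theorem 3.1.}
Under {\bf C2} and {\bf C4}, dominated convergence gives $E|S(\theta^*+h)-S(\theta^*)|^2\to0$ and allows $EL$ to be differentiated twice under the expectation near $\theta^*$. The gradient $ES$ vanishes at the interior minimizer $\theta^*$, and its derivative there is the symmetric matrix $H$. Thus {\bf R1} holds. Since {\bf C5} implies {\bf R2}, we may assume only {\bf R1} and {\bf R2}.

\medskip
\noindent{\bf Step 1: the weights are positive.}
By the law of large numbers $\hat\Sigma_Z\xrightarrow{p}\Sigma_Z$, so we may work on the event that $\hat\Sigma_Z$ is invertible. Its first column is $\bar Z_n$, so $\bar Z_n^\top\hat\Sigma_Z^{-1}Z_i$ is the first coordinate of $Z_i$, which is $1$. Hence
\begin{equation}
w_i:=\frac{n\omega_i}{n+N}=1+\frac{\lambda_n}{\sqrt n}Z_i^\top\hat\Sigma_Z^{-1}D_n,
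\qquad D_n=\sqrt n(\bar Z_N-\bar Z_n).
\end{equation}
The vector $D_n$ has mean zero and covariance $(1+n/N)\mathrm{Var}(Z)$, so $D_n=O_p(1)$. Also $\max_{i\le n}|Z_i|=o_p(\sqrt n)$. This is trivial under {\bf C5}, and under {\bf R2} it follows from
\[
nP(|Z|>\varepsilon\sqrt n)\le\varepsilon^{-2}E\{|Z|^2I(|Z|>\varepsilon\sqrt n)\}\to0 .
\]
Therefore all the $w_i$ are positive with probability tending to one.

Put
\[
Q_n(u)=\sum_{i=1}^nw_iL_i(\theta^*+u/\sqrt n),\qquad
G_n(v)=\frac1{\sqrt n}\sum_{i=1}^nw_iS_i(\theta^*+v/\sqrt n).
\]
Minimizing (3.1) amounts to minimizing $Q_n$ in $u=\sqrt n(\theta-\theta^*)$. When the weights are positive and $\theta^*+v/\sqrt n\in\Theta$, inequality (2.2) gives
\begin{equation}
Q_n(u)-Q_n(v)\ge G_n(v)^\top(u-v)\qquad\text{for all }u .
\end{equation}

\medskip
\noindent{\bf Step 2: the score at a fixed point.}
Fix $v$, and write $s_i=S_i(\theta^*)$ and $\Delta_i=S_i(\theta^*+v/\sqrt n)-s_i$. By (A.1),
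\[
G_n(v)=\frac1{\sqrt n}\sum_{i=1}^ns_i+\frac1{\sqrt n}\sum_{i=1}^n\Delta_i
+\lambda_n\Big\{\frac1n\sum_{i=1}^n(s_i+\Delta_i)Z_i^\top\Big\}\hat\Sigma_Z^{-1}D_n .
\]
By {\bf R1}, the second term has mean $\sqrt nE\Delta_1\to Hv$, and the trace of its covariance is at most $E|\Delta_1|^2\to0$. It therefore tends to $Hv$ in probability. The matrix in braces tends in probability to $E(s_1Z_1^\top)=A^\top\Sigma_Z$, by the law of large numbers and the bound $E(|\Delta_1||Z_1|)\le(E|\Delta_1|^2E|Z|^2)^{1/2}\to0$. Since $n^{-1/2}\sum_{i\le n}s_i+\lambda A^\top D_n=\zeta_n$, we obtain
\begin{equation}
G_n(v)=\zeta_n+Hv+o_p(1)\qquad\text{for each fixed }v .
\end{equation}
The first column of $\Sigma_Z$ is $EZ$, so $A^\top EZ=E(s_1Z_1^\top)\Sigma_Z^{-1}EZ=Es_1=0$. Thus $V$ and $W$ have mean zero. The two sums in (3.2) are independent, and the central limit theorem gives, for every $\rho\in[0,\infty)$,
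\begin{equation}
\zeta_n\xrightarrow{L}\mathrm N(0,\Sigma_\rho).
\end{equation}

\medskip
\noindent{\bf Step 3: one supporting hyperplane.}
Put $u_n=-H^{-1}\zeta_n$ and $\kappa=\|H^{-1}\|$, and fix $\varepsilon,M>0$. Since $H$ is invertible, there is a finite nonrandom set $T$ such that every vector of length at most $M+3\varepsilon$ lies within $\varepsilon$ of $Hv$ for some $v\in T$. Let $\mathcal E_n$ be the event that all the weights are positive, $|\zeta_n|\le M$, and
\[
|G_n(v)-\zeta_n-Hv|\le\varepsilon\qquad\text{for all }v\in T .
\]
As $T$ is finite, Step 1 and (A.3) give $P(\mathcal E_n^c)\le P(|\zeta_n|>M)+o(1)$. Take $n$ so large that $\theta^*+v/\sqrt n\in\Theta$ whenever $v\in T$ or $|v|\le\kappa(M+20\varepsilon)$.

Suppose that $\mathcal E_n$ occurs. Write an arbitrary point as $u=u_n+re$, with $r\ge0$ and $|e|=1$. Choose $v\in T$ with $|Hv+\zeta_n-3\varepsilon e|\le\varepsilon$. Then
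\[
|v-u_n|=|H^{-1}(Hv+\zeta_n)|\le4\kappa\varepsilon,\qquad |G_n(v)-3\varepsilon e|\le2\varepsilon .
\]
The second bound gives $G_n(v)^\top e\ge\varepsilon$ and $|G_n(v)|\le5\varepsilon$. By (A.2),
\begin{equation}
Q_n(u)-Q_n(v)\ge rG_n(v)^\top e-|G_n(v)|\,|v-u_n|\ge\varepsilon(r-20\kappa\varepsilon).
\end{equation}
So each point outside the closed ball $B$ with center $u_n$ and radius $20\kappa\varepsilon$ has a strictly larger value of $Q_n$ than some point of $B$. Being lower semicontinuous, $Q_n$ attains its minimum on $B$, and $\theta^*+B/\sqrt n\subset\Theta$. Hence minimizers exist, over $\Theta$ as well as over $\R^{pq}$, and all of them correspond to points of $B$. Consequently
\[
P\big\{|\sqrt n(\tilde\theta-\theta^*)-u_n|>20\kappa\varepsilon\big\}\le P(|\zeta_n|>M)+o(1).
\]
By (A.4), the upper limit of the right side tends to zero as $M\to\infty$. Since $\varepsilon$ is arbitrary, this proves the existence statement and (3.2). Consistency and asymptotic normality follow from (3.2) and (A.4). \qed

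\bigskip
\noindent{\bf Proof of Theorem 3.2.}
Apply the fixed linear map $\tilde b(\tau)^\top$ to the limit in Theorem 3.1. \qed

\bigskip
\noindent{\bf Proof of Proposition 4.1.}
Since $|x_t|=|b(t)||X|$, we have $E\int_0^1|x_t|^2dt<\infty$. Hence $EL(\theta)$ and $E|S(\theta)|^2$ are finite for every $\theta$. The response has a conditional density, so by Fubini's theorem, almost surely $Y\ne x_t^\top\theta^*$ for almost every $t$. We now use dominated convergence three times. First,
\[
E|S(\theta^*+h)-S(\theta^*)|^2\le
E\int_0^1|x_t|^2\,\big|I\{Y<x_t^\top(\theta^*+h)\}-I\{Y<x_t^\top\theta^*\}\big|\,dt\to0 .
\]
Second, $\theta\mapsto c_t(Y-x_t^\top\theta)$ is Lipschitz with constant $|x_t|$, and is differentiable at $\theta^*$ when $Y\ne x_t^\top\theta^*$. So $EL$ has gradient $ES(\theta^*)$ at its minimizer $\theta^*$, and this gradient must vanish. Third,
\[
ES(\theta)=E\int_0^1x_t\{F(x_t^\top\theta|X)-t\}\,dt .
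\]
The integrand has derivative $f(x_t^\top\theta|X)x_tx_t^\top$, whose norm is at most a constant times $|x_t|^2$. Thus $ES$ has derivative $H$ at $\theta^*$. \qed

\end{document}
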